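\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\h}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\les}{\lesssim}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[RWM for a renormalised target]{Random Walk Metropolis Out of Stationarity for a Renormalised Target: Spurious Phases and Delayed Burn-in}
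\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For targets with a smooth density with respect to a Gaussian measure on a Hilbert space, diffusion limits assign the same cost to the Random Walk Metropolis (RWM) algorithm in and out of stationarity: $O(N)$ steps in dimension $N$. We show that this can fail when the density is defined only almost everywhere, even if it has moments of all orders. Our target is the $\Phi^4_2$ measure on the unit torus, at any coupling. Started in stationarity, or from the reference Gaussian, RWM has the expected diffusion limit. Started with the wrong small-scale variance, it enters a spurious phase: from an overdispersed start the field collapses to zero, and from a smooth or underdispersed start it condenses onto one of two constants of size $\sqrt{\log N}$. This lasts for $a_\ell^{-1}N\log\log N+O(N)$ steps, where $a_\ell$ is explicit and independent of the coupling. Around that time we prove a new diffusion limit. It is one of three solutions, defined on the whole time axis, of a stochastic quantisation equation with an exponentially decaying mass, and its law tends to the target in total variation.
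\end{abstract}

\subjclass[2020]{Primary 60J22; secondary 60H15, 60H17}
\keywords{Markov Chain Monte Carlo, diffusion limit, burn-in, Wick renormalisation}
\maketitle

\section{Introduction}

\subsection{Setting and Main Result}
The RWM algorithm samples a measure on $\R^N$ by proposing Gaussian increments and accepting or rejecting them. Suppose that the measure is the $N$-dimensional approximation of
\begin{equation}\label{target}
\frac{d\pi}{d\pi_0}\propto e^{-\Psi},\qquad \pi_0=\cN(0,\C),
\end{equation}
a measure on a Hilbert space. Let the increments have covariance $2\ell^2N^{-1}\C$, and let $N$ steps make one unit of time. For smooth $\Psi$, Kuntz, Ottobre and Stuart \cite{KOS} proved that the chain, started out of stationarity, converges to the solution of
\begin{align}
dx&=-D_\ell(S)\,[x+\C\nabla\Psi(x)]\,dt+\sqrt{\Gamma_\ell(S)}\,dW,\label{KOS}\\
\dot S&=A_\ell(S),\qquad S(0)=S_0.\label{ODE}
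\end{align}
Here $W$ is a $\C$-Brownian motion, and $S$ is the limit of the squared Cameron--Martin norm of the chain divided by $N$. With $R_S\sim\cN(-\ell^2,2\ell^2S)$, the coefficients are
\begin{equation}\label{coeff}
\begin{gathered}
D_\ell(S)=2\ell^2\,\EE[e^{R_S}\mathbf 1_{R_S<0}],\qquad
\Gamma_\ell(S)=2\ell^2\,\EE[1\wedge e^{R_S}],\\
A_\ell(S)=\EE[-2R_S(1\wedge e^{R_S})]=\Gamma_\ell(S)-2SD_\ell(S).
\end{gathered}
\end{equation}
Since $S(t)\to1$, they inferred that reaching the target costs $O(N)$ steps, no more than exploring it.

However, if $S_0\ne1$ then $S(t)\neq1$ at every finite time. For instance, if $\Psi=0$ and $x(0)\sim\cN(0,S_0\C)$, then $x(t)\sim\cN(0,S(t)\C)$, which is singular with respect to $\pi_0$. So \eqref{KOS} evaluates $\Psi$ on a $\pi_0$-null set, whereas \eqref{target} determines $\Psi$ only up to null sets. In \cite{KOS} continuity of $\Psi$ removes the ambiguity. We ask \emph{what the algorithm does out of stationarity when $\Psi$ exists only almost everywhere}, and we answer for the standard example, the $\Phi^4_2$ measure.

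Let $\mathbb T^2=\R^2/\mathbb Z^2$ and $\C=(1-\Delta)^{-1}$, with eigenvalues $\lambda_n^2=(1+|n|^2)^{-1}$, $n\in(2\pi\mathbb Z)^2$. Let $\Lambda_N$ be the set of frequencies in a disc centred at the origin, $N$ being their number. Let $X^N$ be the space of real trigonometric polynomials with these frequencies, $P_N$ the projection onto it, and $\C_N=P_N\C$. For $g>0$ put
\begin{equation}\label{psiN}
c_N=\sum_{n\in\Lambda_N}\lambda_n^2\asymp\log N,\qquad
\Psi^N(x)=\frac g4\int_{\mathbb T^2}\big(x^4-6c_Nx^2+3c_N^2\big),\quad x\in X^N.
\end{equation}
The target is $\pi^N\propto e^{-\Psi^N}\pi_0^N$, where $\pi_0^N=\cN(0,\C_N)$. By Nelson's theorem (see \cite{Simon,OT}) there is a random variable $\Psi$ such that
\begin{equation}\label{nelson}
\Psi^N\circ P_N\to\Psi\quad\text{and}\quad e^{-\Psi^N\circ P_N}\to e^{-\Psi}
\qquad\text{in }L^p(\pi_0)\text{ for all }p<\infty.
\end{equation}
Thus $\pi^N$ converges weakly, in the Sobolev space $\h^{-1}$, to a measure $\pi$ of the form \eqref{target}.

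Two rates enter the result:
\[
h=h_\ell=D_\ell(1),\qquad a=a_\ell=-A_\ell'(1)=2\,\EE[(R_1)_+^2].
\]
For $S_0\ne1$ and large $N$, define $T_N$ by
\begin{equation}\label{TN}
3c_N|S(T_N)-1|=1,\qquad\text{so that}\qquad T_N=a^{-1}\log\log N+O(1).
\end{equation}
Write $x^{(N)}(t)$ for the interpolated chain after $Nt$ steps, and $\wick{X^3}$ for the Wick cube. The following is an informal version of Theorems \ref{thm:one}--\ref{thm:erg}.

\medskip
\noindent{\bf Main Result.} {\em Start the chain at $P_N(\phi+\sqrt{S_0}\,\zeta)$, with $\phi\in\h^1$, $S_0\ge0$ and $\zeta\sim\pi_0$. If $S_0=1$, then $x^{(N)}$ converges to the solution of
\begin{equation}\label{auto}
dX=-h\,[X+g\,\C\,\wick{X^3}]\,dt+\sqrt{2h}\,dW.
\end{equation}
If $S_0\ne1$, then at all times $t$ bounded away from $0$ with $T_N-t\to\infty$,
\[
x^{(N)}(t)=o(1)\quad\text{if }S_0>1,\qquad
x^{(N)}(t)=\pm\sqrt{3c_N(1-S(t))}+o(1)\quad\text{if }S_0<1,
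\]
in $\h^{-1}$. The shifted process $x^{(N)}(T_N+\cdot)$ converges to a solution of
\begin{equation}\label{limit}
dX=-h\,\big[X+g\,\C\big(\wick{X^3}+\sgn(S_0-1)\,e^{-at}X\big)\big]\,dt+\sqrt{2h}\,dW,\qquad t\in\R,
\end{equation}
which emerges from $0$, or from $\pm e^{-at/2}$, at $t=-\infty$. In every case the law of $X(t)$ tends to $\pi$ in total variation as $t\to+\infty$.}

\begin{remark}
Some comments on the statement.
\begin{itemize}
\item Burn-in takes $O(N)$ steps if $S_0=1$, and $a_\ell^{-1}N\log\log N+O(N)$ steps otherwise (Corollary \ref{cor}). The second case includes the start at zero. The delay occurs in the \emph{weak} topology, and is already visible in the spatial mean of the field.
\item The ODE \eqref{ODE} remains valid, see \eqref{fluid}. The normalised Cameron--Martin norm therefore comes within any fixed tolerance of its equilibrium value after $O(N)$ steps, while the field is still in its spurious phase.
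\item The leading term of the burn-in does not depend on $g$, on $\phi$ or on $S_0\ne1$. It is minimised by maximising $a_\ell$ rather than $h_\ell$. Numerically this gives a stationary acceptance rate of about $0.35$ instead of $0.234$. The maximisation of $a_\ell$ was considered in \cite{JLM2}, in connection with entropy decay for product targets.
\item We do not estimate the total variation distance of the chain itself from $\pi^N$, and we do not follow the chain beyond times $T_N+O(1)$.
\end{itemize}
\end{remark}

\subsection{Relation to the Literature}
Diffusion limits for RWM began with the stationary product case \cite{RGG}. The ODE \eqref{ODE} was found in \cite{CRR}, and the transient phase for general product targets was treated in \cite{JLM1,JLM2}. Targets of the form \eqref{target} were studied in stationarity in \cite{MPS}, and out of stationarity in \cite{KOS}, which is the closest work. Both papers require $\Psi$ to be defined everywhere on a Sobolev space of full measure, with bounded second derivative. Even our stationary limit \eqref{auto} lies outside their scope. Later results under weaker hypotheses, such as \cite{ZBK,YRR}, concern stationary chains. The explicit mixing bounds of \cite{ALPW} are chiefly for smooth, strongly log-concave targets, whereas $\pi^N$ has two modes whose separation diverges with $N$. It was observed in \cite{PST}, for the pCN algorithm, that almost sure properties of $\pi_0$ are recovered only as $t\to\infty$. I am not aware of earlier work in which this changes the order of the burn-in in the weak topology, or of an earlier scaling limit for RWM with a renormalised target.

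Preconditioned stochastic quantisation equations go back to \cite{JM}. We use the decomposition of Da Prato and Debussche \cite{DPD}, with energy estimates in the spirit of \cite{MW}. The collapse to zero is a relative of the triviality theorem of Hairer, Ryser and Weber \cite{HRW}, from which we take the idea of absorbing a divergent mass into the Gaussian part. There the counterterm is omitted and the collapse is permanent. Here the counterterm is the correct one for the target, the mismatch is produced by the initial state, it can have either sign, and we describe how it ends. Wick-ordered equations with time-dependent coefficients are studied, for weak noise, in \cite{BN}. Our separation of the spatial mean in Section \ref{sec:layer} resembles the treatment of a pitchfork bifurcation given there.

The continuous mapping argument of \cite{MPS,KOS} is not available. The drift has no Lipschitz bound uniform in $N$, and for $S_0<1$ the dynamics starts in a strongly unstable region. We instead couple the chain to an $N$-dimensional diffusion. The errors are placed in the drift and removed by Girsanov's theorem, as in the generalised couplings of \cite{BKS}.

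\subsection{Outline of Paper}
Section \ref{sec:alg} defines the chain and Section \ref{sec:prel} fixes notation. The limit processes are constructed in Section \ref{sec:exist}, and the theorems are stated in Section \ref{sec:main}. Section \ref{sec:coupling} contains the coupling. The theorems are proved in Sections \ref{sec:proof} and \ref{sec:erg}. The auxiliary lemmas of Sections \ref{sec:prel} and \ref{sec:exist} are proved in the appendices.

\section{The Algorithm}\label{sec:alg}
Equip $X^N$ with the Cameron--Martin product $\lan x,x'\ran_1=\lan x,\C^{-1}x'\ran$, where $\lan\cdot,\cdot\ran$ is the $L^2$ pairing. Then $\pi_0^N$ is the standard Gaussian measure on $X^N$. Put $\delta=\sqrt{2\ell^2/N}$. Let $\xi_k\sim\pi_0^N$ and $U_k\sim\mathrm{Unif}[0,1]$ be independent of each other and of $x_0$. The chain is
\[
x_{k+1}=x_k+\delta\gamma_k\xi_k,\qquad \gamma_k=\mathbf 1\{U_k\le e^{Q_k}\},
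\]
where
\[
Q_k=\tfrac12\|x_k\|_1^2-\tfrac12\|x_k+\delta\xi_k\|_1^2+\Psi^N(x_k)-\Psi^N(x_k+\delta\xi_k).
\]
We set $S_k^N=\|x_k\|_1^2/N$, and let $x^{(N)}$ be the piecewise linear path with $x^{(N)}(k/N)=x_k$.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The norm of $\h^\alpha$ is given by $\|f\|_\alpha^2=\sum_n\lambda_n^{-2\alpha}|\hat f(n)|^2$. The norm of $L^p(\mathbb T^2)$ is $|f|_p$, and $\bar f=\int f$. We set $X^\infty=\h^1$ and $\C_\infty=\C$. The Hermite polynomials $H_0=1$, $H_1(x;c)=x$, $H_2(x;c)=x^2-c$ and $H_3(x;c)=x^3-3cx$ satisfy
\begin{equation}\label{binom}
H_j(x+u;c)=\sum_{i=0}^j\binom ji H_i(x;c)\,u^{j-i}.
\end{equation}
Let $\Delta_k$ be smooth Littlewood--Paley blocks, and let $\mathcal B$ be the completion of the smooth functions in the norm $[Y]=\sup_k2^{-k/10}|\Delta_kY|_\infty$. Summing the bound $|\Delta_kf|_1\les|f|_1\wedge2^{-k}(|f|_1+|\nabla f|_1)$ gives
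\begin{equation}\label{dual}
|\lan Y,f\ran|\les[Y]\;|f|_1^{9/10}\,(|f|_1+|\nabla f|_1)^{1/10}.
\end{equation}
Since $\h^1\subset L^p$ for all finite $p$, it follows that
\begin{equation}\label{prod}
|\lan Y,f_1\cdots f_j\ran|\les[Y]\,\|f_1\|_1\cdots\|f_j\|_1,\qquad j\le4.
\end{equation}
We also use Ladyzhenskaya's inequality $|f|_4^2\les|f|_2\|f\|_1$.

Constants $c,C$, and those implicit in $\les$, may depend on $\ell,g,\phi,S_0$ but not on $N$ or on time. We write $u\preceq u'$ if $u\le(\log N)^Cu'$ for large $N$. ``With high probability'' (whp) means with probability tending to one as $N\to\infty$. We fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{Assumptions}
\begin{assumption}\label{ass}
The parameters $\ell,g>0$, $S_0\ge0$ and $\phi\in\h^1$ are fixed, and $x_0=P_N(\phi+\sqrt{S_0}\,\zeta)$ with $\zeta\sim\pi_0$.
\end{assumption}
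This implies
\begin{equation}\label{init}
\EE|x_0|_4^4\preceq1,\qquad \EE|S_0^N-S_0|^2\preceq N^{-1}.
\end{equation}
The mean $\bar x_0$ does not depend on $N$. It is either almost surely nonzero or identically zero.

The functions in \eqref{coeff} are smooth on $(0,\infty)$ and Lipschitz on $[0,\infty)$, and $D_\ell,\Gamma_\ell$ are positive and bounded \cite[Lemma 4.2]{KOS}. We need one further property, essentially contained in \cite[Lemma 1]{JLM2}.

\begin{lemma}\label{lem:ode}
The function $r(S)=A_\ell(S)/(1-S)$ extends continuously to $[0,\infty)$, with $r(1)=2\EE[(R_1)_+^2]$, and $0<r<2D_\ell$. In particular $0<a<2h$. If $S_0\neq1$, then $S(t)\to1$ monotonically and $e^{at}|S(t)-1|$ has a finite positive limit.
\end{lemma}

\section{Existence and Uniqueness for the Limiting SDE}\label{sec:exist}
Let $W$ be a two-sided $\C$-Brownian motion independent of $\zeta$. Put $T_N=0$ if $S_0=1$, and set $W^N(t)=P_N(W(t-T_N)-W(-T_N))$. The chain will be compared with the solution $y=y^N$ of \eqref{KOS} for the potential $\Psi^N$:
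\begin{equation}\label{yN}
dy=-D_\ell(S)\,[y+g\,\C_NH_3(y;c_N)]\,dt+\sqrt{\Gamma_\ell(S)}\,dW^N,\qquad y(0)=x_0.
\end{equation}
To treat \eqref{yN} and \eqref{limit} together we use two sets of coefficients.
\begin{itemize}
\item \emph{Transient}, for $t\ge0$: $S=S(t)$, $D=D_\ell(S)$, $\Gamma=\Gamma_\ell(S)$, $\mu=3c_N|S-1|$.
\item \emph{Limiting}, for $t\in\R$: $S=1$, $D=h$, $\Gamma=2h$, $\mu=e^{-at}$.
\end{itemize}
If $S_0=1$, the limiting coefficients are instead defined to be the transient ones, so that $\mu=0$ and $t\ge0$. By Lemma \ref{lem:ode} there is $\eta_0>0$ such that, in all cases,
\begin{equation}\label{rates}
D\asymp\Gamma\asymp1,\qquad \dot S=\Gamma-2SD,\qquad \eta_0\mu\le-\dot\mu\le(2D-\eta_0)\mu.
\end{equation}
After a time shift by $T_N$, the transient coefficients and $\dot\mu$ converge locally uniformly to the limiting ones.

Let $\sigma=0$ if $S_0\ge1$, and let $\sigma\in\{-1,1\}$ if $S_0<1$. Define
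\[
b=\sigma\sqrt\mu,\qquad m=(1+\sigma^2)g\mu.
\]
With the transient coefficients, let $Z=Z^N$ solve
\begin{equation}\label{Z}
dZ=-D(1+m\C)Z\,dt+\sqrt\Gamma\,dW^N,\qquad Z(0)=\sqrt{S_0}\,P_N\zeta,
\end{equation}
and put $Z_j=Z_j^N=H_j(Z^N;Sc_N)$. These processes do not depend on the sign of $\sigma$. The basic identity is
\begin{equation}\label{mismatch}
H_3(y;c_N)=H_3(y;Sc_N)+3c_N(S-1)\,y=H_3(y;Sc_N)+\sgn(S_0-1)\,\mu y.
\end{equation}
Together with \eqref{binom}, it shows that $y=b+Z+v$ solves \eqref{yN} exactly when
\begin{equation}\label{v}
\dot v=-D\,[v+m\C v+g\,\C_NJ(v)]-(\dot b+Db),
\end{equation}
where
\[
J(v)=3b\,(v^2+2vZ_1+Z_2)+v^3+3v^2Z_1+3vZ_2+Z_3.
\]
By \eqref{rates}, $|\dot b+Db|\le D\sqrt\mu$. We write $\K=1+[Z_1]+[Z_2]+[Z_3]$.

With the limiting coefficients and $S_0\ne1$, let
\[
Z^\infty(t)=\sqrt{2h}\int_{-\infty}^t\exp\Big(-h\int_{t'}^t(1+m\C)\Big)\,dW(t').
\]
If $S_0=1$, let $Z^\infty$ solve $dZ=-hZ\,dt+\sqrt{2h}\,dW$ with $Z(0)=\zeta$.

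\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(i)] For $j\le3$, both $H_j(P_NZ^\infty;c_N)$ and $Z_j^N(T_N+\cdot)$ converge in probability, locally uniformly in time and in $\mathcal B$, to the same continuous process $Z_j^\infty$.
\item[(ii)] Uniformly in $N\le\infty$, we have $\EE\sup_{[t,t+1]}\K^p\les(1+\mu(t))^2$ for each $p<\infty$. For $M\geq1$,
\[
\PP\big(\K(t)\le\mu(t)^{1/20}\text{ for all $t$ such that }\mu(t)\ge M\big)\ge1-C/M.
\]
\item[(iii)] Let $S_0\ne1$. If $\liminf t_N>0$ and $\mu(t_N)\to\infty$, then $\EE\|Z^N(t_N)\|_{-1}^2\to0$. Also $\EE\|Z^\infty(t)\|_{-1}^2\to0$ as $t\to-\infty$.
\item[(iv)] If $T\les\log\log N$, then $\sup_{t\le T}|Z^N(t)|_4\le\frac14\log N$ whp.
\end{itemize}
\end{lemma}

Let $X=b+Z^\infty+v$, with $v$ continuous in $\h^1$. By (i), \eqref{binom} and \eqref{prod}, the limit $\wick{X^3}=\lim_NH_3(P_NX;c_N)$ exists in $\h^{-1}$. Such an $X$ solves \eqref{limit}, or \eqref{auto} if $S_0=1$, exactly when $v$ solves \eqref{v} with $N=\infty$ and the limiting coefficients. This is our notion of solution.

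The next two lemmas are deterministic. They hold for either set of coefficients, for any continuous $\mathcal B$-valued paths $Z_j$, and uniformly in $N\le\infty$.

\begin{lemma}\label{lem:wp}
For every initial time and initial value in $X^N$, equation \eqref{v} has a unique global forward solution, and
\begin{equation}\label{apriori}
\frac d{dt}\|v\|_1^2\le-D\|v\|_1^2+C\big((1+\sqrt\mu)\K\big)^5.
\end{equation}
Suppose that, as $N\to\infty$, the initial values converge in $\h^1$ and $D,m,b,\dot b,Z_j$ converge uniformly on a compact interval. Then the solutions converge in $\h^1$, uniformly on that interval, to the solution for $N=\infty$.
\end{lemma}

\begin{lemma}\label{lem:stable}
There is $M_0$ with the following property. Suppose that
\begin{equation}\label{good}
\mu\ge M_0\quad\text{and}\quad\K\le\mu^{1/20}
\end{equation}
on $[t',t]$. Let $v,v'$ solve \eqref{v}, with $\|v(t')\|_1,\|v'(t')\|_1\le\mu(t')^{1/8}$. Then
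\begin{align}
\|v(t)\|_1&\le\mu(t)^{1/8},\label{trap}\\
\|v(t)-v'(t)\|_1^2&\le4\,\mu(t)^{1/2}\mu(t')^{-1/4},\label{contract}\\
|v(t)|_2^2&\les\mu(t)^{-1/8}+\frac{\mu(t)^{-3/4}}{1\wedge(t-t')}.\label{small}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:eternal}
Let $\sigma\in\{0,-1,1\}$, $N=\infty$ and $\mu=e^{-at}$. Almost surely, \eqref{v} has exactly one solution $v^\sigma$ on $\R$ such that $\|v^\sigma(t)\|_1\le e^{-at/8}$ for all sufficiently negative $t$. The process $X^\sigma=b+Z^\infty+v^\sigma$ is an adapted solution of \eqref{limit}, and
\[
\|X^\sigma(t)-\sigma e^{-at/2}\|_{-1}\to0\quad\text{in probability as }t\to-\infty.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gauss}(ii), almost surely \eqref{good} holds on some half-line $(-\infty,t_0]$. Let $v_L$ be the solution with $v_L(-L)=0$. If $L'>L>-t_0$, then \eqref{trap} and \eqref{contract} give
\[
\|v_L(t)-v_{L'}(t)\|_1^2\le4e^{-at/2}e^{-aL/4},\qquad -L\le t\le t_0.
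\]
So $v_L$ converges locally uniformly on $(-\infty,t_0]$, and then on $\R$ by Lemma \ref{lem:wp}. The limit is adapted, solves \eqref{v}, and satisfies \eqref{trap} for $t\le t_0$. Uniqueness follows by letting $t'\to-\infty$ in \eqref{contract}. The last claim follows from \eqref{small} and Lemma \ref{lem:gauss}(iii).
\end{proof}

For $S_0=1$, let $X^*=Z^\infty+v$, where $v$ solves \eqref{v} with $N=\infty$ and $v(0)=\phi$. This is the solution of \eqref{auto} started at $\phi+\zeta$.

\section{Statement of Main Theorems and Heuristics of Proofs}\label{sec:main}

\subsection{Statement of Main Results}
Assumption \ref{ass} is in force unless another start is specified.

\begin{theorem}\label{thm:one}
If $S_0=1$, then $x^{(N)}$ converges weakly to $X^*$ in $C([0,T];\h^{-1})$ for every $T$. If instead $x_0\sim\pi^N$, it converges to the solution of \eqref{auto} with initial law $\pi$.
\end{theorem}

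If $S_0>1$, put $\sigma_*=0$. If $S_0<1$, put $\sigma_*=\sgn\bar x_0$ when $\bar x_0\ne0$, and let $\sigma_*$ be a fair random sign when $\bar x_0\equiv0$. In each case $\sigma_*$ is independent of $W$.

\begin{theorem}\label{thm:phase}
Let $S_0\ne1$. There are random variables $\sigma_N$ with the law of $\sigma_*$, whp equal to $\sgn\bar x_0$ when $S_0<1$ and $\bar x_0\neq0$, such that
\[
\Big\|x^{(N)}(t_N)-\sigma_N\sqrt{3c_N|1-S(t_N)|}\,\Big\|_{-1}\to0\quad\text{in probability}
\]
whenever $\liminf t_N>0$ and $T_N-t_N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:window}
Let $S_0\neq1$. For every $L$, the process $x^{(N)}(T_N+\cdot)$ converges weakly to $X^{\sigma_*}$ in $C([-L,L];\h^{-1})$.
\end{theorem}

\begin{theorem}\label{thm:erg}
If $X$ is any of $X^*,X^0,X^{1},X^{-1}$, then the law of $X(t)$ converges to $\pi$ in total variation as $t\to+\infty$.
\end{theorem}

Let $\mathsf d$ be the Prokhorov distance between laws on $\h^{-1}$, and let $\varepsilon_0\in(0,1]$ be the distance from $\pi$ to the point mass at zero.

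\begin{corollary}\label{cor}
For $0<\varepsilon<\varepsilon_0$, let $k_N=\min\{k\ge N:\mathsf d(\mathrm{Law}(x_k),\pi)\le\varepsilon\}$. Then
\[
k_N=O(N)\quad\text{if }S_0=1,\qquad
k_N=a_\ell^{-1}N\log\log N+O(N)\quad\text{if }S_0\ne1.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:one}, \ref{thm:window} and \ref{thm:erg}. Suppose that $S_0\ne1$ and $T_N-k_N/N\to\infty$ along a subsequence. By Theorem \ref{thm:phase}, $\mathsf d(\mathrm{Law}(x_{k_N}),\pi)$ then tends to $\varepsilon_0$ if $S_0>1$, and to $1$ if $S_0<1$. This contradicts the definition of $k_N$.
\end{proof}

\subsection{Formal Derivation of Equation \eqref{limit}}
This subsection is not used in the proofs. The high frequencies barely feel $\Psi^N$, so their covariance at time $t$ is $S(t)\C$. The cube that stays finite is therefore $H_3(x;S(t)c_N)$, while the algorithm uses $H_3(x;c_N)$. By \eqref{mismatch}, the low frequencies move in the effective potential
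\[
u\mapsto\frac g4u^4+\frac{3g}2\,c_N(S(t)-1)\,u^2.
\]
For $S>1$ this is a steep well at zero. For $S<1$ it has two steep wells, at $\pm\sqrt\mu$. In either case the minimum is at $b$, with curvature $m$. The constant mode is the most unstable one at the origin, so the whole torus chooses the same well. The wells flatten when $\mu$ is of order one, and $\mu(T_N+t)\to e^{-at}$. This is the extra term in \eqref{limit}.

\section{Coupling Argument}\label{sec:coupling}

\begin{proposition}\label{prop:coupling}
Assume \eqref{init} and let $1\le T\les\log\log N$. Suppose that the solution of \eqref{yN} satisfies $\sup_{t\le T}|y^N(t)|_4\le\frac12\log N$ whp. Then it can be coupled with the chain so that, whp, the initial values agree and
\[
\sup_{t\le T}|x^{(N)}(t)-y^N(t)|_4\le N^{-1/20}.
\]
\end{proposition}

It suffices to construct the coupling after replacing $\Psi^N$, in both processes, by
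\[
\tilde\Psi(x)=\chi\big(|x|_4^4/(\log N)^4\big)\,\Psi^N(x).
\]
Indeed, by hypothesis the replacement whp leaves the diffusion unchanged. A fourth moment bound gives $\max_{k\le NT+1}\delta|\xi_k|_4\to0$ in probability. So whp all states and proposals of the coupled modified chain lie in $\{|x|_4\le\log N\}$, and it agrees with the original chain driven by the same $\xi_k,U_k$.

For the rest of this section the potential is $\tilde\Psi$. Let $G$ be its gradient for $\lan\cdot,\cdot\ran_1$, and let $F(x)=x+G(x)$. H\"older's inequality and $\h^1\subset L^4$ give, on all of $X^N$,
\begin{equation}\label{lip}
\|G(x)\|_1\preceq1,\qquad
|\tilde\Psi(x)-\tilde\Psi(x')|+\|G(x)-G(x')\|_1\preceq|x-x'|_4.
\end{equation}
Note that $e^{CT}\preceq1$ and $\EE|\xi_k|_4^p\les c_N^{p/2}$. Indices range over $k\le NT+1$.

\subsection{Construction of the Chain}
To first order, acceptance depends on a single component of the proposal. We build the other components from a Brownian motion.

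Let $B$ be a standard Brownian motion in $X^N$. Independently of it, take independent \emph{auxiliary variables} $x_0$, $\rho_k\sim\cN(0,1)$, $U_k\sim\mathrm{Unif}[0,1]$ and $\xi_k'\sim\pi_0^N$. Put $\theta_0=0$. Given $x_k$ and $\theta_k$, let $e_k=x_k/\|x_k\|_1$, with $e_k=1$ if $x_k=0$, and set
\[
\tilde Q_k=-\ell^2-\delta\|x_k\|_1\rho_k,\qquad
\tilde\gamma_k=\mathbf 1\{U_k\le e^{\tilde Q_k}\},\qquad
\theta_{k+1}=\theta_k+\delta^2\tilde\gamma_k.
\]
Let $\tilde\xi_k=(B(\theta_{k+1})-B(\theta_k))/\delta$ if $\tilde\gamma_k=1$, and $\tilde\xi_k=\xi_k'$ otherwise. Finally put
\[
\xi_k=\tilde\xi_k+(\rho_k-\lan\tilde\xi_k,e_k\ran_1)\,e_k,
\]
and obtain $x_{k+1}$ from $(x_k,\xi_k,U_k)$ as in Section \ref{sec:alg}.

Write $\EE_k$ for expectation given $x_0$ and $(\rho_j,U_j,\tilde\xi_j)_{j<k}$. Under $\EE_k$ the variables $\rho_k,U_k,\tilde\xi_k$ are independent and $\tilde\xi_k$ is standard Gaussian. Hence $\xi_k$ is standard Gaussian and independent of $U_k$, so $(x_k)$ is the RWM chain. Moreover $\tilde Q_k$ has the conditional law of $R_{S_k^N}$, and
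\begin{equation}\label{exact}
\delta\sum_{j<k}\tilde\gamma_j\tilde\xi_j=B(\theta_k),\qquad \EE_k[\tilde\gamma_k\tilde\xi_k]=0.
\end{equation}
Since $Q_k-\tilde Q_k=\ell^2-\frac12\delta^2\|\xi_k\|_1^2+\tilde\Psi(x_k)-\tilde\Psi(x_k+\delta\xi_k)$, we have
\begin{equation}\label{QQ}
\EE_k|Q_k-\tilde Q_k|^2\preceq N^{-1}.
\end{equation}

\subsection{Analysis of the Drift}
We have $N(S^N_{k+1}-S^N_k)=\gamma_k(-2\tilde Q_k+\delta^2\|\xi_k\|_1^2-2\ell^2)$. While $S_k^N\le S_0+2$, this has bounded conditional second moment. By \eqref{coeff} and \eqref{QQ}, its conditional mean is then $A_\ell(S_k^N)$ up to an error $\preceq N^{-1/2}$. Similarly, $N(\theta_{k+1}-\theta_k)$ is bounded and has conditional mean $\Gamma_\ell(S_k^N)$. Put $\Theta(t)=\int_0^t\Gamma$. Apply Doob's inequality and Gronwall's lemma up to the first time $S_k^N>S_0+2$. They show that whp this time is not reached and
\begin{equation}\label{fluid}
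\max_k|S_k^N-S(k/N)|\le N^{-1/3},\qquad \max_k|\theta_k-\Theta(k/N)|\le N^{-1/4}.
\end{equation}

Gaussian integration by parts in $\xi_k$, followed by \eqref{lip}, gives
\begin{equation}\label{drift}
N\EE_k[x_{k+1}-x_k]=-2\ell^2\,\EE_k\big[e^{Q_k}\mathbf 1_{Q_k<0}\,F(x_k+\delta\xi_k)\big]=-D_kF(x_k)+\epsilon_k,
\end{equation}
where $D_k=2\ell^2\EE_k[e^{Q_k}\mathbf 1_{Q_k<0}]\le2\ell^2$ and $|\epsilon_k|_4\preceq N^{-1/2}$. The function $e^z\mathbf 1_{z<0}$ is Lipschitz on each half-line. On $[-\ell^2/2,\ell^2/2]$ the law of $R_S$ has a density bounded uniformly in $S\ge0$. Hence
\begin{equation}\label{Dk}
|D_k-D_\ell(S_k^N)|\les N^{-1/4}+N^{1/4}\,\EE_k|Q_k-\tilde Q_k|\preceq N^{-1/4}.
\end{equation}

Let $d_j\in X^N$ be random variables known after step $j$. Doob's inequality, and Burkholder's inequality at each point of $\mathbb T^2$, give
\begin{equation}\label{burk}
\EE\max_k\Big|\delta\sum_{j<k}(d_j-\EE_jd_j)\Big|_4^4\les\frac TN\sum_j\EE|d_j|_4^4.
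\end{equation}
Take $d_j=\gamma_j\xi_j$. By \eqref{drift}, \eqref{lip} and Gronwall's lemma, $\EE\max_k|x_k|_4^4\preceq1$. Therefore whp
\begin{equation}\label{size}
\max_k|x_k|_4\preceq1.
\end{equation}

\subsection{Analysis of the Noise}
Now take
\[
d_k=\gamma_k\xi_k-\tilde\gamma_k\tilde\xi_k
=(\gamma_k-\tilde\gamma_k)\xi_k+\tilde\gamma_k(\rho_k-\lan\tilde\xi_k,e_k\ran_1)e_k.
\]
By \eqref{QQ}, the event $\gamma_k\ne\tilde\gamma_k$ has conditional probability $\preceq N^{-1/2}$. So $\EE_k|d_k|_4^4\preceq N^{-1/4}+|e_k|_4^4$. We always have $|e_k|_4\les1$. For $k\ge N^{3/4}$ we have $S(k/N)\gtrsim N^{-1/4}$, even if $S_0=0$, because $A_\ell(0)>0$. For such $k$ it follows that $|e_k|_4\preceq N^{-3/8}$, until one of the bounds in \eqref{fluid} and \eqref{size} first fails. If we stop at that time, the right side of \eqref{burk} is $\preceq N^{-1/4}$.

Combining this with \eqref{exact}, \eqref{drift} and \eqref{Dk}, we obtain whp
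\begin{equation}\label{repr}
\max_k\Big|x_k-x_0+\frac1N\sum_{j<k}D(j/N)F(x_j)-B(\theta_k)\Big|_4\preceq N^{-1/16}.
\end{equation}
By Doob's inequality and a union bound, whp $B$ oscillates in $L^4$ by $\preceq N^{-1/16}$ on every subinterval of $[0,CT]$ of length $CN^{-1/4}$. Then \eqref{repr} also gives
\begin{equation}\label{modulus}
|x_k-x_{k'}|_4\preceq N^{-1/16}\qquad\text{whenever }|k-k'|\les N^{3/4}.
\end{equation}

\subsection{Change of Measure}
Let $\mathcal G_t$ be generated by all the auxiliary variables and by $B$ on $[0,\Theta(t)]$. Then $B(\Theta(t))=\int_0^t\sqrt\Gamma\,dW'$ for a standard $\mathcal G_t$-Brownian motion $W'$ in $X^N$. Put
\[
k(t)=\max\{k\le Nt:\theta_k\le\Theta(t)\},\qquad \hat x(t)=x_{k(t)}.
\]
Both $x_k$ and $\theta_{k+1}$ are determined by the auxiliary variables and by $B$ on $[0,\theta_k]$. So $\hat x$ is $\mathcal G_t$-adapted. By \eqref{fluid}, whp $Nt-k(t)\les N^{3/4}$. By \eqref{repr} and \eqref{modulus}, whp and uniformly in $t\le T$,
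\[
|\hat x(t)-x^{(N)}(t)|_4+\Big|\hat x(t)-x_0+\int_0^tDF(\hat x)-B(\Theta(t))\Big|_4\preceq N^{-1/16}.
\]
Let $\hat y$ solve the linear equation
\[
d\hat y=-D[\hat y+G(\hat x)]\,dt+\sqrt\Gamma\,dW',\qquad \hat y(0)=x_0.
\]
The nonlinear term cancels in $\hat x-\hat y$. Hence whp $\sup_t|\hat x-\hat y|_4\preceq N^{-1/16}$, and $\psi=G(\hat x)-G(\hat y)$ satisfies $\sup_t\|\psi\|_1\le N^{-1/20}$. Thus $\hat y$ coincides whp with the solution of
\[
dy'=-D\big[F(y')+\psi\,\mathbf 1\{\|\psi\|_1\le N^{-1/20}\}\big]\,dt+\sqrt\Gamma\,dW',\qquad y'(0)=x_0.
\]
By Girsanov's theorem and Pinsker's inequality, the law of $y'$ is within total variation distance $C\sqrt T N^{-1/20}$ of the law of the solution with $\psi=0$. A maximal coupling of these two laws completes the proof of Proposition \ref{prop:coupling}. \qed

\section{Proof of Theorems \ref{thm:one}--\ref{thm:window}}\label{sec:proof}
We need one more lemma, which is proved in Section \ref{sec:layer}.

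\begin{lemma}\label{lem:layer}
Let $S_0<1$. There are deterministic times $t_1=t_1(N)\to0$ and signs $\sigma_N$ with the following properties. The sign $\sigma_N$ is a function of $\zeta$ and of $W^N$ on $[0,t_1]$. It has the law of $\sigma_*$, and equals $\sgn\bar x_0$ if $\bar x_0\ne0$. Whp, $v^N=y^N-\sigma_N\sqrt\mu-Z^N$ satisfies
\begin{equation}\label{entry}
\sup_{t\le t_1}\|v^N(t)\|_1\les\sqrt{\log N},\qquad \|v^N(t_1)\|_1\le\mu(t_1)^{1/8}.
\end{equation}
\end{lemma}

If $S_0>1$ we set $t_1=0$ and $\sigma_N=0$. Then $v^N(0)=P_N\phi$, so \eqref{entry} holds for large $N$. In both cases $v^N$ solves \eqref{v} pathwise, with $\sigma=\sigma_N$.

\begin{proof}[Proof of Theorem \ref{thm:window}]
Fix $L$ so large that $e^{aL}>2M_0$. Let $\Omega_N$ be the event that \eqref{entry} holds, and that \eqref{good} holds for $Z^N$ on $[0,T_N-L]$ and for $Z^\infty$ on $(-\infty,-L]$. By Lemma \ref{lem:gauss}(ii), $\liminf_N\PP(\Omega_N)\ge1-Ce^{-aL}$. Fix a value $\sigma$ and work on $\Omega_N\cap\{\sigma_N=\sigma\}$.

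For $L'>L$, let $v^N_{L'}$ solve the transient equation \eqref{v} from the value $0$ at time $T_N-L'$. Let $v_{L'}$ be as in the proof of Theorem \ref{thm:eternal}. By \eqref{entry}, \eqref{trap} and \eqref{contract}, for large $N$,
\[
\|(v^N-v^N_{L'})(T_N-L)\|_1^2+\|(v^\sigma-v_{L'})(-L)\|_1^2\les e^{aL/2-aL'/4}.
\]
By Lemmas \ref{lem:gauss}(i) and \ref{lem:wp}, $v^N_{L'}(T_N-L)\to v_{L'}(-L)$ in probability. Since $L'$ is arbitrary, $v^N(T_N-L)-v^\sigma(-L)\to0$ in probability on our event. The same two lemmas extend this convergence uniformly to $[-L,L]$. Letting $L\to\infty$, we conclude that for every $L$
\begin{equation}\label{conv}
\sup_{|t|\le L}\|y^N(T_N+t)-X^{\sigma_N}(t)\|_{-1}\to0\quad\text{in probability}.
\end{equation}

The argument, with \eqref{entry} and \eqref{trap}, also shows that $\|v^N\|_1\les\sqrt{\log N}$ on $[0,T_N+L]$ whp. Since $|b|\les\sqrt{\log N}$, Lemma \ref{lem:gauss}(iv) gives the hypothesis of Proposition \ref{prop:coupling}. So \eqref{conv} holds with $x^{(N)}$ in place of $y^N$.

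Finally, $\sigma_N$ depends only on $\zeta$ and on the increments of $W$ before time $1-T_N$, which tends to $-\infty$. Any bounded functional of $X^\sigma$ can be approximated in $L^1(\PP)$ by functionals of the increments of $W$ after some finite time. Hence $(\sigma_N,X^\sigma)$ converges in law to $(\sigma_*,X^\sigma)$ for each $\sigma$, and $X^{\sigma_N}$ converges in law to $X^{\sigma_*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Here $\mu(t_N)\to\infty$, so \eqref{good} holds on $[0,t_N]$ whp. By \eqref{entry} and \eqref{small}, $|v^N(t_N)|_2\to0$ in probability. By Lemma \ref{lem:gauss}(iii), so does $\|Z^N(t_N)\|_{-1}$. This proves the claim for $y^N$, and the coupling of the previous proof transfers it to the chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Here $b=m=0$ and $y^N=P_NZ^\infty+v^N$, with $v^N(0)=P_N\phi$. By Lemmas \ref{lem:gauss}(i) and \ref{lem:wp}, $v^N$ converges in probability in $C([0,T];\h^1)$, and $y^N\to X^*$. Lemma \ref{lem:gauss}(iv) and Proposition \ref{prop:coupling} give the first claim. For the second, take $\phi=0$ and weight the law of the chain by $(d\pi^N/d\pi_0^N)(x_0)$. By \eqref{nelson}, under the coupling these weights converge in $L^1(\PP)$ to $(d\pi/d\pi_0)(\zeta)$.
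\end{proof}

\begin{remark}
Starting at a mode of $\pi^N$ does not avoid the delay. For large $N$ the modes are the constants $\pm(3c_N-1/g)^{1/2}$. They satisfy \eqref{init} with $S_0=0$, and \eqref{entry} with $t_1=0$ and $\sigma_N=\pm1$. The proofs above therefore give Theorems \ref{thm:phase} and \ref{thm:window}, with $\sigma_*=\pm1$, for these starts too.
\end{remark}

\subsection{Analysis of the Initial Layer}\label{sec:layer}
\begin{proof}[Proof of Lemma \ref{lem:layer}]
Put $\mu_0=\mu(0)\asymp\log N$ and introduce the fast time $s(t)=g\int_0^tD\mu$. Define $t_1$ by $s(t_1)=2\log\mu_0$. Then $t_1\asymp\mu_0^{-1}\log\mu_0$. On $[0,t_1]$ we have $\mu=\mu_0(1+O(t_1))$, and whp $\K\le\mu_0^{1/20}$. Let $u=y-Z$ and $w=u-\bar u$, and put
\[
t'=t_1\wedge\inf\{t:|\bar y|\ge2\sqrt{\mu_0}\ \text{ or }\ \|w\|_1\ge\sqrt{\mu_0}\}.
\]
Whp $t'>0$, and $\|u\|_1\les\sqrt{\mu_0}$ on $[0,t']$.

\emph{Step 1: the nonconstant modes.} By \eqref{Z} and \eqref{mismatch},
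\[
\dot u=-D\big[u+g\,\C_N(u^3+3u^2Z_1+3uZ_2+Z_3-\mu u-3\mu Z_1)\big].
\]
We have $\lan u^3,w\ran=\int(u^3-\bar u^3)(u-\bar u)\ge0$. Also $|w|_2^2\le\frac1{40}\|w\|_1^2$, because $\lambda_n^2<\frac1{40}$ for $n\ne0$. Taking the $\h^1$ product with $w$ and using \eqref{prod}, we find on $[0,t']$
\[
\frac12\frac d{ds}\|w\|_1^2\le\frac1{40}\|w\|_1^2+C\K\|w\|_1.
\]
Since $e^{s/40}\le\mu_0^{1/20}$, it follows that
\begin{equation}\label{w}
\|w\|_1\les\mu_0^{1/10}\quad\text{on }[0,t'].
\end{equation}
In particular, the condition on $w$ in the definition of $t'$ is not triggered.

Now $y-\bar y=Z+(w-\bar Z)$. By \eqref{binom}, \eqref{prod} and \eqref{w}, $|\int H_j(y-\bar y;Sc_N)|\les\mu_0^{j/10}$ for $j=2,3$. Integrating \eqref{yN} over the torus, we obtain on $[0,t']$
\begin{equation}\label{mean}
d\bar y=\Big[\bar y-\frac{\bar y^3}\mu+O\big(\mu_0^{-4/5}|\bar y|+\mu_0^{-7/10}\big)\Big]ds+\sqrt\Gamma\,d\beta(t),
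\end{equation}
where $\beta$, the mean of $W^N$, is a standard real Brownian motion.

\emph{Step 2: escape from the origin.} Let $t_e$ be the first time that $|\bar y|\ge1$, and let $I(t)=\int_0^te^{-s}\sqrt\Gamma\,d\beta$. By \eqref{mean}, for $t\le t_e\wedge t_1$,
\begin{equation}\label{lin}
e^{-s(t)}\bar y(t)=\bar x_0+I(t)+O(\mu_0^{-7/10}).
\end{equation}
Define $t_*$ by $s(t_*)=\frac14\log\mu_0$. The Gaussian martingale $I$ satisfies $\Var I(t_*)\asymp\mu_0^{-1}$ and $\Var(I(t_1)-I(t_*))\les\mu_0^{-3/2}$. So whp
\[
\sup_{[0,t_1]}|I|\le\mu_0^{-2/5},\qquad |I(t_*)|\ge\mu_0^{-3/5},\qquad
\sup_{[t_*,t_1]}|I-I(t_*)|\le\mu_0^{-2/3}.
\]
If $\bar x_0\ne0$, put $\sigma_N=\sgn\bar x_0$. The right side of \eqref{lin} is then $\bar x_0+o(1)$. If $\bar x_0\equiv0$, put $\sigma_N=\sgn I(t_*)$, which is a fair sign. Then \eqref{lin} gives $t_e>t_*$, and $\sigma_Ne^{-s}\bar y\ge\frac12\mu_0^{-3/5}$ on $[t_*,t_e\wedge t_1]$. In both cases, whp,
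\[
s(t_e)\le\log\mu_0,\qquad 1\le\sigma_N\bar y(t_e)\le\sqrt{\mu_0}.
\]

\emph{Step 3: descent into the well.} For $t\ge t_e$ let $q=\sigma_N(\bar y-\int_{t_e}^t\sqrt\Gamma\,d\beta)$. Whp the integral is $O(\mu_0^{-2/5})$ up to time $t_1$. While $q\ge\frac12$ and $t\le t'$, equation \eqref{mean} becomes
\[
\frac{dq}{ds}=q\Big(1+\epsilon-\frac{q^2}{\mu_0}\Big),\qquad |\epsilon(s)|\les\mu_0^{-2/5}.
\]
In particular $q$ never falls below $1$. The function $z=\mu_0/q^2$ solves the linear equation $dz/ds=2-2(1+\epsilon)z$, with $1\le z(t_e)\le\mu_0$. Hence $z\ge\frac12$ throughout, which forces $t'=t_1$. Since $s(t_1)-s(t_e)\ge\log\mu_0$, we also get
\[
|z(t_1)-1|\le\mu_0e^{-\frac32\log\mu_0}+C\mu_0^{-2/5}\les\mu_0^{-2/5}.
\]
So $|\bar y(t_1)-\sigma_N\sqrt{\mu(t_1)}|\les\mu_0^{1/10}$. As $v^N=w+\bar y-\sigma_N\sqrt\mu-\bar Z$, this and \eqref{w} prove \eqref{entry}.
\end{proof}

\section{Proof of Theorem \ref{thm:erg}}\label{sec:erg}
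We use the limiting coefficients. Let $\mathcal P_t$ be the semigroup of \eqref{yN} with $S\equiv1$. It is reversible for $\pi^N$, with Dirichlet form $h\,\pi^N(\|\nabla f\|_1^2)$. In this section $\nabla$ is the gradient on $(X^N,\lan\cdot,\cdot\ran_1)$.

\begin{lemma}\label{lem:ac}
For each $\eta>0$ there is $C_\eta$ such that $\PP(P_NX(t)\in E)\le\eta+C_\eta\pi^N(E)$ for all $N$, all $t\ge1$ and all Borel sets $E\subset X^N$.
\end{lemma}

\begin{lemma}\label{lem:wpi}
If $|f|\le1$ and $t\ge2$, then $\pi^N(|\mathcal P_tf-\pi^Nf|)\les1/\log t$, uniformly in $N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:erg}]
Consider the Galerkin truncation of the equation for $X$, in which $\C$, $\wick{X^3}$ and $W$ are replaced by $\C_N$, $H_3(X;c_N)$ and $P_NW$. Let $\mathcal Q$ be its transition operator from time $t$ to time $2t$. Its drift differs from that of $\mathcal P$ by $\pm hg\mu\,\C x$. By Girsanov's theorem, the relative entropy of the stationary $\mathcal P$-path, with respect to the $\mathcal Q$-path with the same initial law, is at most $C\pi^N(\|x\|_{-1}^2)\int_t^{2t}\mu^2$. By \eqref{nelson} this is $\les e^{-2at}$. Pinsker's inequality gives $\pi^N(|\mathcal Qf-\mathcal P_tf|)\les e^{-at}$ for $|f|\le1$. The two lemmas now yield
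\[
|\EE\,\mathcal Qf(P_NX(t))-\pi^Nf|\le2\eta+CC_\eta\big(e^{-at}+1/\log t\big).
\]
The Galerkin solution started from $P_NX(t)$ has the form $b+P_NZ^\infty+v$, where $v$ solves \eqref{v} with $Z_j=H_j(P_NZ^\infty;c_N)$. By Lemmas \ref{lem:gauss}(i) and \ref{lem:wp} it converges to $X$. So for continuous $f$ on $\h^{-1}$, the left side tends to $|\EE f(X(2t))-\pi f|$. Take the supremum over such $f$, and let first $t\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ac}]
Let $Y(t)=\sqrt{2h}\int_{-\infty}^te^{-h(t-t')}dW(t')$, or $Y=Z^\infty$ if $X=X^*$. Then $Y(t)\sim\pi_0$. Put $V=Z^\infty-Y$. Since $\sum_n(1\wedge z\lambda_n^2)^2\les z$ for $z>0$, and since $a<2h$,
\[
\EE\|V(t)\|_1^2=2h\int_{-\infty}^te^{-2h(t-t')}\sum_n\Big(1-e^{-h\lambda_n^2\int_{t'}^tm}\Big)^2dt'
\les\int_{-\infty}^te^{-2h(t-t')}\mu(t')\,dt'\les\mu(t).
\]
Also $\dot V=-h(V+m\C Z^\infty)$. So $u=X-Y=b+V+v$ is adapted and continuously differentiable in $\h^1$. By \eqref{apriori}, \eqref{prod} and Lemma \ref{lem:gauss}(ii), the random variables $\sup_{[t-1,t]}(\|u\|_1+\|\dot u\|_1)$, $t\ge1$, are tight.

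On $[t-1,t]$ put $Y'(t')=Y(t')+(t'-t+1)u(t')$. Then $Y'(t-1)\sim\pi_0$ and $Y'(t)=X(t)$. The process $Y'$ solves the Ornstein--Uhlenbeck equation with the additional adapted drift $\psi=u+(t'-t+1)(\dot u+hu)$. Truncate $\psi$ at $\h^1$ norm $M$, and apply Girsanov's theorem and the Cauchy--Schwarz inequality:
\[
\PP(P_NX(t)\in E)\le\PP\big(\sup\|\psi\|_1>M\big)+e^{CM^2}\pi_0^N(E)^{1/2}.
\]
By \eqref{nelson}, $\pi_0^N(E)\le\pi_0^N(\Psi^N>M')+Ce^{M'}\pi^N(E)$, and the first term is $\les1/M'$. Choose $M$ and then $M'$ large, and use $\sqrt z\le\varepsilon+z/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wpi}]
We prove a weak Poincar\'e inequality, in the sense of \cite{RW}, uniformly in $N$. Let $|f|\le1$ be smooth, and apply the Gaussian Poincar\'e inequality to $f\chi(\Psi^N/M)$. On the support of this function, $d\pi_0^N/d\pi^N\les e^{2M}$. Under $\pi_0^N$, both $\Psi^N$ and $\|\nabla\Psi^N\|_1\le g\|H_3(x;c_N)\|_{-1}$ have bounded second moments, by \eqref{nelson} and Lemma \ref{lem:wick} below. Therefore
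\[
\Var_{\pi_0^N}f\le2\Var_{\pi_0^N}\big(f\chi(\Psi^N/M)\big)+2\pi_0^N(\Psi^N>M)
\les e^{2M}\pi^N(\|\nabla f\|_1^2)+M^{-2}.
\]
By \eqref{nelson} again, $\pi^N(|f-\pi^Nf|)\le2\pi^N(|f-\pi_0^Nf|)\les(\Var_{\pi_0^N}f)^{1/2}$. Apply these bounds to $\mathcal P_tf$. The spectral theorem gives $\pi^N(\|\nabla\mathcal P_tf\|_1^2)\les1/t$, and it remains to take $M=\frac14\log t$.
\end{proof}

\appendix
\section{Gaussian Estimates}

\begin{proof}[Proof of Lemma \ref{lem:ode}]
For $S>0$, the density of $R_S$ satisfies $p_S(-z)=e^{z/S}p_S(z)$. Hence
\[
A_\ell(S)=2\int_0^\infty z\,(e^{z(1/S-1)}-1)\,p_S(z)\,dz,\qquad
(2D_\ell-\Gamma_\ell)(S)=2\ell^2\int_0^\infty(e^{z(1/S-1)}-1)\,p_S(z)\,dz.
\]
After division by $1-S$, both are continuous and positive, including at $S=1$. At $S=0$ both equal $2\ell^2e^{-\ell^2}$. By \eqref{coeff} the two quotients add up to $2D_\ell$, so $0<r<2D_\ell$. The first formula gives $r(1)$. Finally, $\frac d{dt}\log|S-1|=-r(S)$. Thus $S\to1$ exponentially fast, and $r(S(t))-a$ is integrable.
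\end{proof}

The next lemma is a form of a standard estimate, see \cite{DPD,MWX}. In it, and in the proof that follows it, $\wick{Z^j}$ denotes $H_j$ of a Gaussian field $Z$ with its own pointwise variance.

\begin{lemma}\label{lem:wick}
Let $Z,Z'$ be centred, jointly Gaussian trigonometric polynomials whose joint law is translation invariant. Suppose that
\[
\EE|\hat Z(n)|^2+\EE|\hat Z'(n)|^2\les\lambda_n^2,\qquad
\EE|\hat Z(n)-\hat Z'(n)|^2\le\omega^2\lambda_n^{19/10}.
\]
Then $\EE[\wick{Z^j}-\wick{Z'^j}]^p\les\omega^{p/2}$ for $j\le3$ and $p<\infty$. Taking $Z'=0$ gives $\EE[\wick{Z^j}]^p\les1$.
\end{lemma}

\begin{proof}
Let $\varrho,\varrho'$ be the spectra of $Z,Z'$, and $\tilde\varrho$ their cross-spectrum. By Cauchy--Schwarz, $|\varrho-\tilde\varrho|+|\varrho'-\tilde\varrho|\les\omega\lambda^{39/20}$. By Wick's formula, $f=\wick{Z^j}-\wick{Z'^j}$ has uncorrelated Fourier coefficients, and
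\[
\EE|\hat f(n)|^2=j!\,\big(\varrho^{*j}+\varrho'^{*j}-2\,\mathrm{Re}\,\tilde\varrho^{*j}\big)(n)\les\omega\lambda_n^{19/10}.
\]
Here we used $\lambda^2\le\lambda^{2-1/40}$, and $\lambda^\alpha*\lambda^{\alpha'}\les\lambda^{\alpha+\alpha'-2}$ for $\alpha,\alpha'<2<\alpha+\alpha'$. So $\Delta_kf$ has pointwise variance $\les\omega2^{k/10}$. Hypercontractivity and Bernstein's inequality give $\EE|\Delta_kf|_\infty^p\les2^{2k}\omega^{p/2}2^{kp/20}$. After multiplication by $2^{-kp/10}$ this is summable in $k$ when $p>40$. Smaller $p$ follow by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $Z$ be $Z^N$ or $P_NZ^\infty$, with the corresponding coefficients. For $n\in\Lambda_N$ write $\EE|\hat Z(t,n)|^2=\lambda_n^2\Sigma_n(t)$. Then
\begin{equation}\label{Sigma}
\dot\Sigma_n=\Gamma-2D(1+m\lambda_n^2)\Sigma_n,\qquad
\frac d{dt}(S-\Sigma_n)=-2D(S-\Sigma_n)+2Dm\lambda_n^2\Sigma_n.
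\end{equation}
The difference $S-\Sigma_n$ either vanishes at time $0$ or is bounded on $\R$. By \eqref{rates}, $e^{-2\int_{t'}^tD}\mu(t')\le e^{-\eta_0(t-t')}\mu(t)$. Variation of constants gives $0\le S-\Sigma_n\les1\wedge\mu\lambda_n^2$. Therefore
\[
\kappa:=\sum_{n\in\Lambda_N}\lambda_n^2(S-\Sigma_n)\les\log(2+\mu),\qquad |\dot\kappa|\les1+\mu.
\]
Moreover $H_2(Z;Sc_N)=\wick{Z^2}-\kappa$ and $H_3(Z;Sc_N)=\wick{Z^3}-3\kappa Z$.

For $|t-t'|\le1$ we have
\begin{equation}\label{incr}
\EE|\hat Z(t,n)-\hat Z(t',n)|^2\les\lambda_n^2(1+\mu(t))|t-t'|.
\end{equation}
So Lemma \ref{lem:wick} bounds the $p$th moment of an increment of $\wick{Z^j}$ in $\mathcal B$ by $C((1+\mu(t))|t-t'|)^{p/4}$. Apply Kolmogorov's criterion on intervals of length $(1+\mu(t))^{-1}$. This gives
\[
\EE\sup_{[t,t+1]}[\wick{Z^j}]^p\les1+\mu(t).
\]
It also gives moment bounds on a H\"older norm in time, uniformly in $N$, on compact intervals where $\mu$ is bounded.

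(i) Fix $t$. Lemma \ref{lem:wick}, with $\omega=\max_{n\notin\Lambda_N}\lambda_n^{1/20}$, shows that $\wick{(P_NZ^\infty(t))^j}$ is Cauchy. For each $n$, $\hat Z^N(T_N+t,n)\to\hat Z^\infty(t,n)$ in $L^2(\PP)$. This is trivial if $S_0=1$. Otherwise the contribution of $\zeta$ vanishes, and the kernels of the stochastic integrals converge and are dominated by $Ce^{-c(t-t')}$. Since all variances are $\les\lambda_n^2$, Lemma \ref{lem:wick} applies to $Z^N(T_N+t)$ and $P_NZ^\infty(t)$ with $\omega\to0$. By dominated convergence, the two versions of $\kappa$ have the same limit. The H\"older bounds and the bound on $\dot\kappa$ make all these convergences locally uniform.

(ii) The moment bound follows from the estimates above, and from Fatou's lemma when $N=\infty$. Taking $p=60$, the probability that $\K>\mu^{1/20}$ somewhere on a unit interval where $\mu\gtrsim1$ is $\les1/\mu$. By \eqref{rates}, $\mu$ grows geometrically backwards in time. Summing over unit intervals covering $\{\mu\ge M\}$ gives $C/M$.

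(iii) Since $\mu$ is decreasing, \eqref{Sigma} gives $\Sigma_n(t)\les e^{-c\mu(t)\lambda_n^2t}+(1+\mu(t)\lambda_n^2)^{-1}$. The first term is absent for $Z^\infty$. Apply dominated convergence to $\sum_n\lambda_n^4\Sigma_n$.

(iv) By \eqref{incr}, $\EE|Z(t)-Z(t')|_4^8\les(c_N(1+\mu(0))|t-t'|)^4$. As above, Kolmogorov's criterion gives $\EE\sup_{t\le T}|Z|_4^8\les(1+T)(1+\mu(0))c_N^4$. This is $o((\log N)^8)$.
\end{proof}

\section{Energy Estimates}

\begin{proof}[Proof of Lemma \ref{lem:wp}]
By \eqref{prod}, $J$ is a continuous polynomial map of $(v,b,Z_1,Z_2,Z_3)\in\h^1\times\R\times\mathcal B^3$ into $\h^{-1}$. The operators $\C_N:\h^{-1}\to\h^1$ are contractions and converge strongly to $\C$. So \eqref{v} is an ODE in $\h^1$ whose vector field is Lipschitz on balls, uniformly in $N$.

For $1\le k\le3$ we have $|v^k|_1\le|v|_4^k$ and $|v^k|_1+|\nabla v^k|_1\les|v|_4^{k-1}\|v\|_1$. Take the $\h^1$ product of \eqref{v} with $v$, drop the term containing $m$, and use \eqref{dual}:
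\[
\frac12\frac d{dt}\|v\|_1^2\le-D\big(\|v\|_1^2+g|v|_4^4\big)
+C(1+\sqrt\mu)\K\sum_{k=1}^3|v|_4^{k-1/10}\|v\|_1^{1/10}.
\]
Since $\frac{29}{40}+\frac1{20}+\frac15<1$, Young's inequality gives \eqref{apriori}, and hence global existence. In the last assertion, the solutions stay in a fixed ball by \eqref{apriori}. The vector fields converge pointwise and boundedly along the limiting solution. Gronwall's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Put $\cE(w)=\|w\|_1^2+m|w|_2^2$. Since $m\asymp\mu$, Ladyzhenskaya's inequality gives
\[
|w|_2\les\mu^{-1/2}\cE(w)^{1/2},\qquad |w|_4\les\mu^{-1/4}\cE(w)^{1/2}.
\]
Let $v,v'$ be any functions of $\h^1$ norm at most $\mu^{1/8}$. Put $w=v-v'$ and $f=(v+v')w^2$. Then
\[
\lan J(v)-J(v'),w\ran=\lan v^3-v'^3,w\ran+3b\bar f+3\lan Z_1,f\ran+\lan6bZ_1+3Z_2,w^2\ran.
\]
The first term is nonnegative. H\"older's inequality gives
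\[
|f|_1\les\mu^{-5/8}\cE(w),\quad |\nabla f|_1\les\mu^{-1/8}\cE(w),\quad
|w^2|_1\les\mu^{-1}\cE(w),\quad |\nabla w^2|_1\les\mu^{-1/2}\cE(w).
\]
By \eqref{dual} and \eqref{good}, the other three terms are bounded by $C\cE(w)$ times $\mu^{-1/8}$, $\mu^{-1/2}$ and $\mu^{-2/5}$ respectively. If $M_0$ is large, it follows that
\begin{equation}\label{mono}
g\lan J(v)-J(v'),w\ran\ge-\tfrac14\cE(w).
\end{equation}
Similarly $|\lan Z_j,v\ran|\les\K\mu^{-9/20}\cE(v)^{1/2}$, so that
\[
|\lan J(0),v\ran|+|(\dot b+Db)\bar v|\les\mu^{1/10}\cE(v)^{1/2}.
\]

Now let $v$ solve \eqref{v}. Using \eqref{mono} with $v'=0$, we see that whenever $\|v\|_1\le\mu^{1/8}$,
\[
\frac d{dt}\|v\|_1^2\le D\big(-\|v\|_1^2+C\mu^{1/5}\big).
\]
By \eqref{rates}, $\frac d{dt}\mu^{1/4}\ge-\frac12D\mu^{1/4}$. If $M_0$ is large, $\|v\|_1^2-\mu^{1/4}$ therefore has a strictly negative derivative whenever it vanishes. This proves \eqref{trap}.

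For two solutions, \eqref{trap} and \eqref{mono} give $\frac d{dt}\|w\|_1^2\le-D\|w\|_1^2$. By \eqref{rates}, $\int_{t'}^tD\ge\frac12\log(\mu(t')/\mu(t))$. This proves \eqref{contract}.

Finally, \eqref{prod} and \eqref{trap} give $\|J(v)\|_{-1}\les\mu^{3/4}$. Take the $L^2$ product of \eqref{v} with $v$, and use $|v|_2^2\le\|v\|_{-1}\|v\|_1$:
\[
\frac d{dt}|v|_2^2\le-2Dm\|v\|_{-1}^2+C\mu^{3/4}\|v\|_{-1}\le-c\,\mu^{3/4}|v|_2^4+C\mu^{1/2}.
\]
A nonnegative function with $\dot\varphi\le-\alpha\varphi^2+\alpha'$ is at most $(\alpha\tau)^{-1}+(\alpha'/\alpha)^{1/2}$ after time $\tau$. Apply this on $[t'\vee(t-1),t]$, where $\mu\asymp\mu(t)$, to obtain \eqref{small}.
\end{proof}

\end{document}
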